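\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\title[Seeded local recovery in RSBM]{A sharp threshold for seeded local recovery in regular stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

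\begin{document}

\begin{abstract}
We consider the regular stochastic block model with $k$ communities of size $n$, fixed degree $d \geqslant 3$ and symmetric degree matrix $A$. A random fraction $\alpha$ of the labels is revealed, and a random fraction $\eps$ of the edges is rewired. If $\eps = 0$, then for every $A$ and every $\alpha > 0$, belief propagation recovers almost all labels. Our main result concerns small $\eps > 0$ and matrices whose non-trivial eigenvalues lie in $(-2\sqrt{d-1}, 2\sqrt{d-1})$, a regime conjectured to be computationally hard when no labels are revealed. In the limit $n \rightarrow \infty$, the best accuracy of local algorithms jumps from nearly $1/k$ to $1 - O(\eps)$ at a critical value $\alpha_{c}(\eps)$. For $k \geqslant 3$ we prove that $\alpha_{c}(\eps) \sim \kappa_{A} \eps^{2}$ as $\eps \rightarrow 0$, and we determine $\kappa_{A}$. For $k = 2$, the critical value has order $\eps^{3/2}$. Exhaustive search succeeds on both sides of the threshold.
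\end{abstract}

\maketitle

\section{Introduction}\label{intro}
The \emph{stochastic block model} (SBM) of \cite{holland}, surveyed in \cite{survey}, is the standard setting in which to ask when the communities of a network can be found, and at what cost. When the average degree is bounded, efficient recovery is believed to be governed by the Kesten--Stigum threshold \cite{decelle}. Even above that threshold, a positive fraction of the vertices must be misclassified.

In the \emph{regular stochastic block model} (RSBM), also called the equitable model \cite{newman_martin}, each vertex of community $i$ has exactly $a_{i,j}$ neighbours in community $j$. This makes the communities far more rigid. For two communities and large degrees, Brito, Dumitriu, Ganguly, Hoffman and Tran \cite{brito} proved that the planted partition is unique. Karmakar and Podder \cite{kp} proved uniqueness for $k \geqslant 3$ communities, under conditions on the matrix $A = (a_{i,j})$. The efficient algorithm of \cite{brito} needs the non-trivial eigenvalue of $A$ to exceed $2\sqrt{d-1}$, where $d$ is the total degree. Barucca \cite{barucca} conjectured that there is in fact no threshold for efficient recovery, since the communities give exact eigenvectors of the adjacency matrix.

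Bandeira, Banks, Kunisky, Moore and Wein \cite{bbkmw} linearized belief propagation at its uninformative fixed point and found the same threshold $2\sqrt{d-1}$. They compare the use of exact eigenvectors below this threshold with Gaussian elimination for XOR-SAT, a method that noise destroys. They conjectured that the model becomes hard to distinguish from a uniformly random regular graph once a small fraction of its edges is rewired. Kunisky and Yu \cite{kunisky_yu} extended the conjecture to every matrix $A$ with non-trivial eigenvalues in $[-2\sqrt{d-1}, 2\sqrt{d-1}]$, and further evidence appears in \cite{yu}. These conjectures imply hardness of certifying bounds on cuts, colourings and independent sets of random regular graphs.

One can measure the height of such a barrier by revealing the labels of a few vertices, called \emph{seeds}, and asking how many a local algorithm needs. In the SBM with two symmetric communities, a vanishing fraction of seeds is useless below the Kesten--Stigum threshold. A small fraction does help if the number of communities is large in terms of that fraction \cite{kms}. For several communities, the cavity method predicts that the accuracy jumps at a critical fraction of seeds \cite{zmz}. Local algorithms with side information are analysed in \cite{mossel_xu}, and gaps between local and global inference are proved for large degrees in \cite{montanari, clm}. We know of no corresponding result for the RSBM below the threshold $2\sqrt{d-1}$.

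Our results are as follows. Throughout, $d \geqslant 3$, the fraction of seeds is $\alpha$, and the fraction of rewired edges is $\eps$. The size $n$ of the communities tends to infinity before $\eps$ tends to $0$. In \S\ref{sec:noiseless} we show that when $\eps = 0$, every $\alpha > 0$ allows a local algorithm to recover almost all labels, whatever the matrix $A$. Thus the noiseless model does not need algebraic algorithms, and the uninformative fixed point of belief propagation does not survive the addition of arbitrarily few seeds.

The main result, Theorem~\ref{main}, is in \S\ref{sec:threshold}. It applies to every $A$ whose non-trivial eigenvalues lie in the open interval $(-2\sqrt{d-1}, 2\sqrt{d-1})$, and to all small $\eps > 0$. There is a critical fraction $\alpha_{c}(\eps)$ below which no local algorithm does much better than guessing, and above which belief propagation misclassifies only an $O(\eps)$ fraction of the vertices. We prove that
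\[
\alpha_{c}(\eps) \sim \kappa_{A}\, \eps^{2} \quad \text{if } k \geqslant 3, \qquad \alpha_{c}(\eps) = \Theta(\eps^{3/2}) \quad \text{if } k = 2,
\]
where $\kappa_{A}$ is given by an explicit finite-dimensional formula. So far fewer seeds than rewired edges suffice, and the multi-community model of \cite{kp} needs fewer seeds, by a power of $\eps$, than the two-community model of \cite{brito}.

In \S\ref{sec:global} we show that, for small $\eps$, exhaustive search succeeds below $\alpha_{c}$ too. We also deduce, under the same condition on $A$ and for $k \geqslant 3$, that most labels can be recovered up to a permutation without any seeds in time $\exp(O(\eps^{2}) n)$. Our lower bound concerns local algorithms only, and we do not prove the hardness conjectures above. We do not treat matrices with an eigenvalue $\pm 2\sqrt{d-1}$ in the noisy case, nor do we find the leading constant for $k = 2$.

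The proof rests on the fact that, throughout this regime, the noiseless model lies \emph{exactly at} the Kesten--Stigum threshold of its tree limit. Noise moves it a distance of order $\eps$ below, and non-linear terms decide the outcome. We compute these terms by a moment expansion of the kind developed in \cite{sly, typology, mossel_sly_sohn}. Such an expansion says nothing once the messages cease to be small. To show that belief propagation then runs all the way to the truth, we use unbiased estimators of minimum variance. The linear estimator of Kesten and Stigum \cite{kesten_stigum} loses almost no precision from one generation to the next, so at a fixed point it is almost optimal. By the criterion of Lehmann and Scheff\'e \cite{lehmann_scheffe}, it is then almost uncorrelated with every unbiased estimator of zero. Explicit estimators of zero rule out all intermediate values of its variance.

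\subsection{Notations}\label{notation}
We write $[k] = \{1, \ldots, k\}$ and $b = d - 1$. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to $1$ as $n \rightarrow \infty$. The letters $C$ and $c_{0}$, and the constants implicit in $O(\cdot)$, denote positive numbers that depend only on $A$ and may change from line to line. We write $O_{K}(\cdot)$ if dependence on $K$ is also allowed. The symbol $\preceq$ denotes the positive semidefinite order. Means, inner products and norms of functions on $[k]$ refer to the uniform probability measure. We write $\mathbf{1}_{i}$ for the indicator of $i \in [k]$, and put $\chi_{i} = \mathbf{1}_{i} - 1/k$.

\subsection{Description of the model}\label{model}
Let $k \geqslant 2$, and let $A = (a_{i,j})$ be a symmetric $k \times k$ matrix of non-negative integers, with all row sums equal to $d \geqslant 3$. Fix real eigenvectors $\phi_{1}, \ldots, \phi_{k-1}$ of $A$ that form an orthonormal basis of the mean-zero functions on $[k]$. Their eigenvalues $\lambda_{1}, \ldots, \lambda_{k-1}$ are the \emph{non-trivial} eigenvalues. Let $n$ be such that every $a_{i,i} n$ is even.
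\begin{enumerate}[(i)]
\item Split $kn$ vertices uniformly at random into $k$ communities of size $n$, and let $\sigma_{v} \in [k]$ be the community of $v$.
\item Give each vertex of community $i$ exactly $a_{i,j}$ half-edges of \emph{type} $(i,j)$. Match the half-edges of type $(i,j)$ with those of type $(j,i)$, uniformly at random and independently for each pair $\{i,j\}$. Call the resulting multigraph $G_{0}$.
\item Cut each edge of $G_{0}$ independently with probability $\eps$, and match all the freed half-edges uniformly at random. Call the result $G$.
\item Declare each vertex a seed independently with probability $\alpha$.
\end{enumerate}
An algorithm is given the parameters, the graph $G$, and the labels of the seeds. Conditioned on being simple, $G_{0}$ is the RSBM of \cite{kp}, except that we also allow zero entries in $A$. Simplicity has probability bounded away from $0$, so our a.a.s.\ statements remain true under this conditioning. Step (iii) is the random rewiring of \cite{kunisky_yu, yu}, with a binomial number of rewired edges in place of a fixed number.

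A labelling $\tau$ of a graph by $[k]$ \emph{obeys $A$ at $v$} if, for each $j$, the vertex $v$ has exactly $a_{\tau_{v}, j}$ neighbours labelled $j$.

\subsection{Local algorithms and the exploration process}\label{local}
An algorithm is \emph{$r$-local} if its output at $v$ is a function of the isomorphism class of the ball of radius $r$ around $v$, with the seeds and their labels marked. It may also use independent random marks on the vertices of the ball.

The local limit of the model is the following process on the $d$-regular tree. Let $\pi(i,j) = a_{i,j}/(kd)$ be the distribution of the type of a uniformly chosen half-edge. The root $o$ has a uniform community. At a vertex of community $i$, the types $(i,j)$, with multiplicities $a_{i,j}$, are assigned to the half-edges in uniformly random order, subject to the type already assigned to the half-edge leading to the parent. A half-edge of type $(i,j)$ leading to a child faces a half-edge of type $(j,i)$ with probability $1 - \eps$. Otherwise it faces one whose type is an independent sample from $\pi$. Seeds are chosen as before. Put
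\[
\acc_{r}(\alpha, \eps) = \E \max_{i} \Prob\left[\sigma_{o} = i \mid \text{seeds within distance } r \text{ of } o\right].
\]
This quantity is non-decreasing in $r$ and in $\alpha$. We denote its limit as $r \rightarrow \infty$ by $\acc(\alpha, \eps)$. \emph{Belief propagation} with radius $r$ computes this posterior at every vertex whose ball is a tree, and outputs a most likely label. For fixed $r$ it takes $O(n)$ arithmetic operations.

\begin{lemma}\label{coupling}
Fix $A$, $\alpha$ and $\eps$. For fixed $r$, the fraction of vertices labelled correctly by belief propagation tends to $\acc_{r}(\alpha, \eps)$ in probability. For any sequence of $r_{n}$-local algorithms with $r_{n} \leqslant \frac{1}{4} \log_{b} n$, this fraction is a.a.s.\ at most $\acc(\alpha, \eps) + o(1)$.
\end{lemma}

\begin{proof}
Condition on the number of cut edges between each pair of communities. These numbers are a.a.s.\ within $n^{2/3}$ of their means. Given them, the freed half-edges of the various types form independent uniform subsets, and the matchings on the freed and on the retained half-edges are independent and uniform. Explore the balls around two uniformly chosen vertices, one half-edge at a time. There are $O(n^{1/4})$ steps, and each can be coupled with the corresponding step in the tree with error $O(n^{-1/3})$. So the two labelled balls a.a.s.\ agree with two independent copies of the tree process. Both claims follow from Chebyshev's inequality.
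\end{proof}

\section{Recovery from arbitrarily few seeds in noiseless RSBM}\label{sec:noiseless}
Our first result uses no randomness in the graph and no assumption on the eigenvalues of $A$.

\begin{theorem}\label{noiseless}
For every $r \geqslant 2$ and $\alpha > 0$ there is an $r$-local algorithm with the following property. Let $\sigma$ be a labelling of any $d$-regular graph that obeys $A$ at every vertex, and let each vertex be a seed independently with probability $\alpha$. If the ball of radius $r$ around $v$ is a tree, then the algorithm errs at $v$ with probability at most $C/(\alpha r)$. In particular, $\acc(\alpha, 0) = 1$ for all $\alpha > 0$.
\end{theorem}

\begin{proof}
Let $\phi$ be one of the $\phi_{\ell}$, with eigenvalue $\lambda$. Then $w \mapsto \phi(\sigma_{w})$ is an eigenvector of the adjacency matrix. For $1 \leqslant j \leqslant r$, its sum over the sphere of radius $j$ around $v$ is therefore $p_{j} \phi(\sigma_{v})$, where
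\[
p_{1} = \lambda, \qquad p_{2} = \lambda^{2} - d, \qquad p_{j+1} = \lambda p_{j} - b p_{j-1} \quad (j \geqslant 2).
\]
Let $\mu, \mu'$ be the roots of $x^{2} - \lambda x + b$, with $|\mu| \geqslant \sqrt{b} \geqslant |\mu'|$. By induction, $p_{j+1} - \mu' p_{j} = \mu^{j-1}(\mu^{2} - 1)$. Since $|\mu^{2} - 1| \geqslant b - 1 \geqslant 1$, we get $\Lambda := \sum_{j=1}^{r} p_{j}^{2} b^{-j} \geqslant c_{0} r$. The statistic
\[
\frac{1}{\alpha \Lambda} \sum_{j=1}^{r} p_{j} b^{-j} \sum_{\substack{w \text{ a seed at} \\ \text{distance } j \text{ from } v}} \phi(\sigma_{w})
\]
has mean $\phi(\sigma_{v})$ and variance at most $2 \|\phi\|_{\infty}^{2}/(\alpha \Lambda)$. The vectors $(\phi_{1}(i), \ldots, \phi_{k-1}(i))$, for $i \in [k]$, are distinct. Output the $i$ whose vector is nearest to the vector of these $k-1$ statistics, and apply Chebyshev's inequality.
\end{proof}

\section{The sharp threshold in noisy RSBM}\label{sec:threshold}
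In this section we assume that
\begin{equation}\label{ramanujan}
|\lambda_{\ell}| < 2\sqrt{d-1} \quad \text{for all } \ell = 1, \ldots, k-1.
\end{equation}
Let $\mu_{\ell}$ be the root of $x^{2} - \lambda_{\ell} x + b$ in the upper half-plane, so that $|\mu_{\ell}|^{2} = b$. Let $T_{\ell m u}$ be the mean of $\phi_{\ell} \phi_{m} \phi_{u}$, and define the positive weights
\begin{equation}\label{weights}
w_{\ell m u} = \frac{2 \prod_{y \in \{\mu_{m}, \bar{\mu}_{m}\}} \prod_{z \in \{\mu_{u}, \bar{\mu}_{u}\}} \left(b d - 2 \re(\mu_{\ell} y z)\right)}{b^{3} (b-1) (d^{2} - \lambda_{\ell}^{2}) (4b - \lambda_{m}^{2}) (4b - \lambda_{u}^{2})}.
\end{equation}
Let $\mathcal{X}$ be the set of real positive semidefinite $(k-1) \times (k-1)$ matrices $X$ such that $X_{\ell \ell'} = 0$ whenever $\lambda_{\ell} \neq \lambda_{\ell'}$. Define $\Phi: \mathcal{X} \rightarrow \mathcal{X}$ by
\[
\Phi(X)_{\ell \ell'} = \sum_{m, m', u, u'} w_{\ell m u}\, T_{\ell m u} T_{\ell' m' u'}\, X_{m m'} X_{u u'} \quad \text{for } \lambda_{\ell} = \lambda_{\ell'},
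\]
and, with $\lambda_{\min}$ denoting the least eigenvalue, put
\begin{equation}\label{kappa}
\kappa_{A} = \sup_{X \in \mathcal{X}} \lambda_{\min}\left(2X - \Phi(X)\right).
\end{equation}
The weights depend only on the eigenvalues. Hence $\Phi$ is monotone for $\preceq$, because $X \mapsto X \otimes X$ is monotone on $\mathcal{X}$. Finally, set $\beta = \eps$ if $k \geqslant 3$, and $\beta = \sqrt{\eps}$ if $k = 2$.

\begin{theorem}\label{main}
Assume \eqref{ramanujan}. There exist $\eps_{0}, C > 0$, depending only on $A$, such that for every $\eps \in (0, \eps_{0})$ there is an $\alpha_{c}(\eps) > 0$ with
\begin{align*}
\acc(\alpha, \eps) &\leqslant 1/k + C \sqrt{\beta} && \text{for all } \alpha < \alpha_{c}(\eps), \\
\acc(\alpha, \eps) &\geqslant 1 - C \eps && \text{for all } \alpha > \alpha_{c}(\eps).
\end{align*}
Moreover, the following hold.
\begin{enumerate}[(i)]
\item If $k \geqslant 3$, then $0 < \kappa_{A} < \infty$ and $\alpha_{c}(\eps)/\eps^{2} \rightarrow \kappa_{A}$ as $\eps \rightarrow 0$.
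\item If $k = 2$, then $C^{-1} \eps^{3/2} \leqslant \alpha_{c}(\eps) \leqslant C \eps^{3/2}$.
\end{enumerate}
\end{theorem}

We check first that $0 < \kappa_{A} < \infty$ for $k \geqslant 3$. Positivity follows by taking $X$ to be a small multiple of $I$. For finiteness, note that
\begin{equation}\label{square}
\chi_{i}^{2} = (1 - 2/k) \mathbf{1}_{i} + 1/k^{2}.
\end{equation}
So no non-zero function of mean zero is orthogonal to all the products $\phi_{m} \phi_{u}$, and $\Phi(I) \succeq \gamma I$ for some $\gamma > 0$. If $x = \lambda_{\min}(X)$, monotonicity gives $\lambda_{\min}(2X - \Phi(X)) \leqslant 2x - \gamma x^{2} \leqslant 1/\gamma$. For $k = 2$ we have $T_{111} = 0$ and $\Phi = 0$, which is why the exponent changes.

\begin{rem}
Suppose that $k \geqslant 3$, that all diagonal entries of $A$ are equal, and that all off-diagonal entries are equal. Every non-trivial eigenvalue is then $\lambda = a_{1,1} - a_{1,2}$. Since $\sum_{m} \phi_{m}(i) \phi_{m} = k \chi_{i}$, identity \eqref{square} gives $\Phi(I) = (k-2) w_{111} I$. The bound above is attained at a multiple of $I$, and
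\[
\kappa_{A} = \frac{(d-2)(d + \lambda)\left(4(d-1) - \lambda^{2}\right)^{2}}{2 (k-2) (d - \lambda)^{2} \left((d-1)(d + 3\lambda) - \lambda^{3}\right)}.
\]
For example, $\kappa_{A} = 16/9$ for the $3 \times 3$ matrix of ones, and $\kappa_{A} = 49/32$ for random lifts of $K_{4}$.
\end{rem}

Theorem~\ref{main} follows from two propositions. Proposition~\ref{expansion} describes belief propagation while its messages are small. Proposition~\ref{gap} shows that it cannot stop at an intermediate accuracy. We combine them in \S\ref{conclusion}.

\subsection{Branches, messages and the non-backtracking operator}\label{branches}
A \emph{branch} consists of a non-root vertex $v$ of the tree and all its descendants. Let $s$ be the type of the half-edge from $v$ to its parent, let $t_{1}, \ldots, t_{b}$ be the types of its other half-edges, and put $\mathbf{t} = (s, t_{1}, \ldots, t_{b})$. This vector is exchangeable with marginals $\pi$. Given $\mathbf{t}$, the branches of the $b$ children are independent, and the law of the branch of child $c$ depends only on $t_{c}$. Unconditionally, each has the same law as the branch of $v$. We write $s_{c}$ for the type of the half-edge from child $c$ to $v$.

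Let $L$ be the space of complex functions on the support of $\pi$ with mean zero, and let $\|\cdot\|$ be the norm of $L^{2}(\pi)$. For any function $h$ of the type, put
\[
Jh(i,j) = h(j,i), \qquad Sh(i,j) = \sum_{j'} a_{i,j'} h(i,j') - h(i,j), \qquad B = SJ.
\]
The operators $J$ and $S$ are self-adjoint, and they preserve both $L$ and the constants. We have
\begin{equation}\label{exact}
\sum_{c=1}^{b} h(t_{c}) = Sh(s), \qquad \text{and} \qquad \E[h(s_{c}) \mid \mathbf{t}] = (1 - \eps) Jh(t_{c}) \quad \text{for } h \in L.
\end{equation}
The first identity holds surely, not just in expectation. This is where the RSBM differs from the SBM.

For a function $\phi$ on $[k]$, write $\phi^{\inn}(i,j) = \phi(i)$ and $\phi^{\out}(i,j) = \phi(j)$. Then
\begin{equation}\label{B_action}
B \phi_{\ell}^{\inn} = \lambda_{\ell} \phi_{\ell}^{\inn} - \phi_{\ell}^{\out}, \qquad B \phi_{\ell}^{\out} = b\, \phi_{\ell}^{\inn}.
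\end{equation}
Let $\cW \subset L$ be the span of all the $\phi_{\ell}^{\inn}$ and $\phi_{\ell}^{\out}$, and define
\[
\theta_{\ell} = \mu_{\ell} \phi_{\ell}^{\inn} - \phi_{\ell}^{\out}, \qquad e_{\ell} = \theta_{\ell}/(\mu_{\ell} - \bar{\mu}_{\ell}).
\]
Then $B e_{\ell} = \mu_{\ell} e_{\ell}$ and $e_{\ell} + \bar{e}_{\ell} = \phi_{\ell}^{\inn}$. The operator $B$ is symmetric for the bilinear form $[h, h'] = \E_{\pi}[h \cdot Jh']$. Hence $[\theta_{\ell}, \bar{\theta}_{m}] = 0$ for all $\ell$ and $m$, as the two eigenvalues differ. Direct computation gives $[\theta_{\ell}, e_{m}] = 0$ for $\ell \neq m$, and $[\theta_{\ell}, e_{\ell}] = (\mu_{\ell}^{2} - 1)/d$. So the $e_{\ell}$ and $\bar{e}_{\ell}$ form a basis of $\cW$, and every real $h \in L$ can be written as
\begin{equation}\label{coordinates}
h = \sum_{\ell} \left(\zeta_{\ell}(h) e_{\ell} + \overline{\zeta_{\ell}(h)} \bar{e}_{\ell}\right) + h^{\perp}, \qquad \zeta_{\ell}(h) = \frac{d\, [\theta_{\ell}, h]}{\mu_{\ell}^{2} - 1},
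\end{equation}
with $h^{\perp}$ in the orthogonal complement $\cW^{\perp}$ of $\cW$ in $L$. On $\cW^{\perp}$ we have $B = -J$. Thus $B$ is diagonalizable on $L$, with eigenvalues of modulus $\sqrt{b}$ on $\cW$ and eigenvalues $\pm 1$ on $\cW^{\perp}$. Let $|\cdot|$ be the Hilbert norm on $L$ in which the $e_{\ell}$, the $\bar{e}_{\ell}$ and an orthonormal basis of $\cW^{\perp}$ together are orthonormal. It satisfies
\begin{equation}\label{contraction}
|Bh| \leqslant \sqrt{b}\, |h|.
\end{equation}

Let $1 + \delta_{r}$ be the density, with respect to $\pi$, of the posterior law of $s$ given the seeds in the first $r$ generations of the branch. The \emph{messages} $\delta_{r}$ form a bounded martingale of real elements of $L$, with $\delta_{0} = 0$. By Bayes' rule, $1 + \delta_{r}(s)$ is also the density of the law of these data given $s$, relative to their unconditional law. Put
\[
q_{r} = \E |\delta_{r}|^{2}, \qquad Q_{r} = \E\, \delta_{r} \otimes \delta_{r}, \qquad (X_{r})_{\ell \ell'} = \mathbf{1}\{\lambda_{\ell} = \lambda_{\ell'}\} \E\, \zeta_{\ell}(\delta_{r}) \overline{\zeta_{\ell'}(\delta_{r})}.
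\]
All three converge as $r \rightarrow \infty$, the sequence $q_{r}$ is non-decreasing, and $\re X_{r} \in \mathcal{X}$.

If the root is not a seed, its posterior is a bounded function of the $d$ incoming messages. This function is smooth near $0$, where it equals the uniform distribution. Therefore
\begin{equation}\label{acc_upper}
\acc(\alpha, \eps) \leqslant 1/k + \alpha + C \sqrt{q_{\infty}}.
\end{equation}

\subsection{When the messages are small}\label{small}

\begin{prop}\label{expansion}
Assume \eqref{ramanujan}, and put $\rho_{r} = q_{r}^{2} + \eps q_{r} + \alpha$. Uniformly in $r$, $\alpha$ and $\eps$,
\begin{gather}
q_{r+1} = q_{r} + O(\rho_{r}), \qquad q_{r} = 2 \tr X_{r} + O(\rho_{r}), \label{q_step} \\
Q_{r} = \sum_{\ell, \ell'} \left((X_{r})_{\ell \ell'}\, e_{\ell} \otimes \bar{e}_{\ell'} + \overline{(X_{r})_{\ell \ell'}}\, \bar{e}_{\ell} \otimes e_{\ell'}\right) + O(\rho_{r}), \label{resonant} \\
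X_{r+1} = (1 - \eps)^{2} X_{r} + \alpha I + \Phi(\re X_{r}) + O(q_{r} \rho_{r}). \label{X_step}
\end{gather}
\end{prop}

The weights \eqref{weights} come from the following identity.

\begin{lemma}\label{triple}
Let $x \in \{\mu_{\ell}, \bar{\mu}_{\ell}\}$, $y \in \{\mu_{m}, \bar{\mu}_{m}\}$ and $z \in \{\mu_{u}, \bar{\mu}_{u}\}$. Put $f_{1} = x \phi_{\ell}^{\out} - \phi_{\ell}^{\inn}$, $f_{2} = y \phi_{m}^{\out} - \phi_{m}^{\inn}$ and $f_{3} = z \phi_{u}^{\out} - \phi_{u}^{\inn}$. Then
\[
\E\left[f_{1}(s) f_{2}(t_{1}) f_{3}(t_{2})\right] = T_{\ell m u}\, \frac{(xyz - b)(xy - z)(yz - x)(zx - y)}{d\, b\, (b-1)\, xyz}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma f$ denote the sum of $f$ over the $d$ half-edges at $v$. By inclusion--exclusion, $d b (b-1)$ times the left side is the mean of
\[
(\Sigma f_{1})(\Sigma f_{2})(\Sigma f_{3}) - \sum_{\mathrm{cyc}} \Sigma(f_{1} f_{2})\, \Sigma f_{3} + 2\, \Sigma(f_{1} f_{2} f_{3}).
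\]
Write $\lambda(x) = x + b/x$ for the eigenvalue of $A$ that corresponds to $x$. We have $\Sigma f_{1} = (x \lambda(x) - d) \phi_{\ell}(\sigma_{v}) = (x^{2} - 1) \phi_{\ell}(\sigma_{v})$, and likewise for $f_{2}$ and $f_{3}$. Now consider a product of $\phi_{\ell}$, $\phi_{m}$ and $\phi_{u}$, each carrying the superscript ``in'' or ``out''. Its sum over the half-edges has mean $d\, T_{\ell m u}$ if the three superscripts agree. Otherwise the mean is $T_{\ell m u}$ times the eigenvalue of the factor whose superscript differs. So the mean above is $T_{\ell m u}$ times
\[
\prod_{\mathrm{cyc}} (x^{2} - 1) - \sum_{\mathrm{cyc}} (z^{2} - 1)\left(xy \lambda(z) - x \lambda(x) - y \lambda(y) + d\right) + 2d (xyz - 1) - 2 \sum_{\mathrm{cyc}} (xy - z) \lambda(z).
\]
With $p = xyz$ and $d = b + 1$, this simplifies to
\[
\frac{p - b}{p} \left(p^{2} - p - p (x^{2} + y^{2} + z^{2}) + x^{2} y^{2} + y^{2} z^{2} + z^{2} x^{2}\right),
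\]
and the last bracket equals $(xy - z)(yz - x)(zx - y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{expansion}]
Write $q = q_{r}$. Let $\delta^{(c)}$ be the message of depth $r$ from child $c$, and put $\eta_{c} = (1 - \eps) J \delta^{(c)}$. Given $t_{c}$, the data of child $c$ have density $1 + \eta_{c}(t_{c})$. Let $\E_{\mathbf{t}}$ denote the average over $\mathbf{t}$ with the functions $\eta_{c}$ held fixed, and define
\[
Z = \E_{\mathbf{t}} \prod_{c} (1 + \eta_{c}(t_{c})), \qquad Y(s) = \E_{\mathbf{t}} \Big[\prod_{c} (1 + \eta_{c}(t_{c})) \,\Big|\, s\Big] - Z.
\]
If $v$ is not a seed, then $\delta_{r+1} = Y/Z$. The joint law of the children's data has density $Z$ with respect to the product of its marginals. We write $\E_{0}$ for expectation under this product law, in which the $\eta_{c}$ are independent, bounded and centred. Note that $Z$ is bounded and $|Y| \leqslant CZ$. Quotients below are taken to be $0$ when $Z = 0$.

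Expanding the products gives $Y = \sum_{F \neq \emptyset} Y_{F}$ and $Z = 1 + \sum_{|F| \geqslant 2} Z_{F}$, where $F \subset [b]$ and the terms $Y_{F}, Z_{F}$ are multilinear in $(\eta_{c})_{c \in F}$. In particular,
\begin{equation}\label{low_terms}
Y_{c} = \frac{1 - \eps}{b} B \delta^{(c)}, \qquad Z_{c c'} = \frac{(1 - \eps)^{2}}{b} \left[\delta^{(c)}, B \delta^{(c')}\right].
\end{equation}
Call a product of factors $Y_{F}$ and $Z_{F}$ \emph{mixed} if it involves at least two of the $\eta_{c}$. A product has $\E_{0}$-mean zero if some $\eta_{c}$ occurs in it with degree one. Consequently every mixed product has mean $O(q^{2})$.

\emph{Step 1: first order.} Let $p \in \{2, 3, 4\}$. The event that $v$ is a seed contributes $O(\alpha)$ to $\E \delta_{r+1}^{\otimes p}$. Given the complementary event, the expectation is $\E_{0}[Y^{\otimes p} Z^{1-p}]$. Considering $Z \geqslant 1/2$ and $Z < 1/2$ separately, we see that
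\[
Y^{\otimes p} Z^{1-p} = Y^{\otimes p}\left(1 - (p-1)(Z-1)\right) + O\left((Z-1)^{2}\right).
\]
The only unmixed products here are the $Y_{c}^{\otimes p}$. Hence
\begin{equation}\label{first_order}
\E \delta_{r+1}^{\otimes p} = (1 - \eps)^{p}\, b^{1-p} B^{\otimes p}\, \E \delta_{r}^{\otimes p} + O(q_{r}^{2} + \alpha).
\end{equation}
By \eqref{contraction}, the linear map on the right has norm at most $b^{1 - p/2}$, which is less than $1$ for $p = 3, 4$. Since $\delta_{0} = 0$ and $q_{r}$ is non-decreasing, we obtain
\begin{equation}\label{moments}
\E \delta_{r}^{\otimes 3} = O(\rho_{r}), \qquad \E |\delta_{r}|^{4} = O(\rho_{r}).
\end{equation}

For $p = 2$, \eqref{first_order} and \eqref{contraction} give $0 \leqslant q_{r+1} - q_{r} \leqslant C \rho_{r}$. By the martingale property, $Q_{r+1} - Q_{r} = \E (\delta_{r+1} - \delta_{r})^{\otimes 2}$ is also $O(\rho_{r})$. So $(I - b^{-1} B \otimes B) Q_{r} = O(\rho_{r})$. The operator $b^{-1} B \otimes B$ is diagonalizable. Its fixed space is spanned by the $e_{\ell} \otimes \bar{e}_{\ell'}$ and $\bar{e}_{\ell} \otimes e_{\ell'}$ with $\lambda_{\ell} = \lambda_{\ell'}$. This proves \eqref{resonant} and \eqref{q_step}.

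\emph{Step 2: second order.} A mixed product of total degree at least $5$ has mean $O(q \rho_{r})$. Indeed, we may assume that no variable has degree one. If three variables occur, the mean is $O(q^{3})$. If only two occur, one of them has degree at least $3$, and \eqref{moments} applies. Now write
\[
Y^{\otimes 2}/Z = Y^{\otimes 2} (2 - Z) + Y^{\otimes 2} (Z-1)^{2}/Z.
\]
The last term has norm at most $2 |Y|^{2} (Z-1)^{2} + C (Z-1)^{4}$, which expands into mixed products of degree at least $6$. Collecting the products of degree at most $4$ gives
\begin{equation}\label{second_order}
\E_{0} \frac{Y^{\otimes 2}}{Z} = \sum_{c} \E_{0} Y_{c}^{\otimes 2} + \sum_{c < c'} \E_{0} Y_{c c'}^{\otimes 2} - \sum_{c \neq c'} \E_{0} \left[Z_{c c'}\, Y_{c} \otimes Y_{c'}\right] + O(q \rho_{r}).
\end{equation}

Suppose next that $v$ is a seed. The message based on $\sigma_{v}$ alone is $\delta^{*} = \sum_{\ell} \phi_{\ell}(\sigma_{v}) \phi_{\ell}^{\inn}$, and $\zeta_{\ell}(\delta^{*}) = \phi_{\ell}(\sigma_{v})$. The message $\delta_{r+1}$ is bounded, and it is smooth in the $\eta_{c}$ near $0$, so $|\delta_{r+1} - \delta^{*}| \leqslant C \sum_{c} |\eta_{c}|$. Since $\delta^{*}$ is a conditional expectation of $\delta_{r+1}$, the second moment of $\delta_{r+1}$ is $\E (\delta^{*})^{\otimes 2} + O(q)$. The seeds thus contribute $\alpha I + O(\alpha q)$ to $X_{r+1}$.

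\emph{Step 3: the coefficients.} Fix $\ell, \ell'$ with $\lambda_{\ell} = \lambda_{\ell'}$. We compute the coefficient of $e_{\ell} \otimes \bar{e}_{\ell'}$ in \eqref{second_order}. The first sum contributes $(1 - \eps)^{2} (X_{r})_{\ell \ell'}$. The other two sums are quadratic functions of $Q_{r}$. At a cost of $O(q \rho_{r})$, we may drop the factors $1 - \eps$ in them and replace $Q_{r}$ by the main term of \eqref{resonant}.

By \eqref{low_terms}, the contribution of the third sum is a multiple of
\[
\left[\E\, \zeta_{\ell}(\delta_{r}) \delta_{r},\ B \E\, \overline{\zeta_{\ell'}(\delta_{r})} \delta_{r}\right].
\]
After the replacement, the first entry is a combination of the $\bar{e}_{m}$ and the second is a combination of the $e_{m}$. So this contribution vanishes.

For the second sum, take $\delta^{(1)} \in \{e_{m}, \bar{e}_{m}\}$ with eigenvalue $y$, and $\delta^{(2)} \in \{e_{u}, \bar{e}_{u}\}$ with eigenvalue $z$. Put $x = \mu_{\ell}$. By \eqref{coordinates} and Lemma~\ref{triple}, the bilinear form $\zeta_{\ell}(Y_{12})$ then takes the value
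\[
T_{\ell m u} \cdot \frac{(xyz - b)(xy - z)(yz - x)(zx - y)}{b (b-1)\, xyz\, (x^{2} - 1)(y - \bar{y})(z - \bar{z})}.
\]
We have $|xyz - b|^{2} = b (bd - 2 \re(xyz))$ and $|xy - z|^{2} = bd - 2 \re(x y \bar{z})$, and similarly for the other two factors. Also $|x^{2} - 1|^{2} = d^{2} - \lambda_{\ell}^{2}$ and $|y - \bar{y}|^{2} = 4b - \lambda_{m}^{2}$. So the squared modulus of the fraction is $w_{\ell m u}/(2b(b-1))$ for each of the four choices of $(y,z)$. The main term of \eqref{resonant} correlates only coordinates that belong to the same eigenvalue of $B$. Summing over the four choices therefore produces $(X_{r} + \bar{X}_{r}) \otimes (X_{r} + \bar{X}_{r}) = 4 \re X_{r} \otimes \re X_{r}$. There are $b(b-1)/2$ pairs $c < c'$, so the second sum contributes $\Phi(\re X_{r})_{\ell \ell'}$. Multiplying \eqref{second_order} by $1 - \alpha$ and adding the contribution of the seeds gives \eqref{X_step}.
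\end{proof}

\subsection{When the messages need not be small}\label{large}
Assume that $\alpha > 0$ and that $\eps > 0$ is small. In this subsection a \emph{statistic} is a square-integrable function of all the seeds in the infinite branch. It is \emph{unbiased for $h \in L$} if its conditional mean given $s$ is $h(s)$, and it is \emph{null} if this conditional mean is $0$.

If $h$ has an unbiased statistic, then it has a unique one $\hat{h}$ of least second moment, namely the one orthogonal to all null statistics. The map $h \mapsto \hat{h}$ is linear. Put
\[
W(h) = \hat{h} - h(s), \qquad \cV(h) = \E |W(h)|^{2},
\]
and let $\cV(h) = \infty$ if there is no unbiased statistic. For every null statistic $U$ we have $\E[U W(h)] = 0$.

Let $\hat{h}_{c}$ be the statistic $\hat{h}$ computed in the branch of child $c$, and put
\[
W_{c}(h) = \frac{\hat{h}_{c}}{1 - \eps} - Jh(t_{c}).
\]
By \eqref{exact}, the errors $W_{1}(h), \ldots, W_{b}(h)$ are independent and centred given $\mathbf{t}$. Their variance is
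\begin{equation}\label{sharp}
\cV^{\sharp}(h) = (1 - \eps)^{-2} \left(\cV(h) + \|h\|^{2}\right) - \|h\|^{2}.
\end{equation}
Again by \eqref{exact},
\begin{equation}\label{linear}
\frac{1}{1 - \eps} \sum_{c} \hat{h}_{c} = Bh(s) + \sum_{c} W_{c}(h), \qquad \text{so that} \qquad \cV(Bh) \leqslant b\, \cV^{\sharp}(h).
\end{equation}

For $\phi$ of mean zero, the statistic $\alpha^{-1} \mathbf{1}\{v \text{ is a seed}\} \phi(\sigma_{v})$ is unbiased for $\phi^{\inn}$. By \eqref{B_action} and \eqref{linear}, $\cV$ is therefore finite on $\cW$. For a real function $\phi$ on $[k]$ with mean $m$, put
\[
\omega_{c}(\phi) = W_{c}\left((\phi - m)^{\out}\right), \qquad \phi^{[c]} = \phi(\sigma_{v}) + \omega_{c}(\phi), \qquad \cE(\phi) = \E\, \omega_{c}(\phi)^{2}.
\]
Thus $\phi^{[c]}$ is an estimate of $\phi(\sigma_{v})$ that can be computed from the branch of child $c$, and $\sqrt{\cE}$ is a seminorm that vanishes on constants. Let $g$ be the maximum of $\cE(\phi)$ over $\|\phi\| \leqslant 1$. At the root, we may output the $i$ that maximizes $\mathbf{1}_{i}^{[1]}$. Chebyshev's inequality then gives
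\begin{equation}\label{acc_lower}
\acc(\alpha, \eps) \geqslant 1 - Cg.
\end{equation}

\begin{prop}\label{gap}
Assume \eqref{ramanujan}. For all $\alpha > 0$ and all sufficiently small $\eps > 0$, the following hold.
\begin{enumerate}[(i)]
\item \label{gap_seed} $g \leqslant 1 + C \eps/\alpha$.
\item \label{gap_product} If $\phi$ and $\psi$ have mean zero and norm at most $1$, then
\[
\cE(\phi \psi)^{2} \leqslant C \eps\, g (1 + g) (1 + \cE(\psi)).
\]
\item \label{gap_gap} Either $g \leqslant C \eps$ or $g \geqslant c_{0}/\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\Delta = \eps (1 + g)$. By \eqref{sharp} we have $g \geqslant 2 \eps$, so $\Delta \leqslant Cg$. By \eqref{B_action}, \eqref{sharp} and \eqref{linear}, both $\cV(h)$ and $\cV^{\sharp}(h)$ are at most $Cg \|h\|^{2}$ on $\cW$. The vector $\mathbf{t}$ takes finitely many values, so conditioning on it increases second moments by at most a constant factor.

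\emph{The linear estimator is almost optimal.} Let $\theta$ be one of the $e_{\ell}$ or $\bar{e}_{\ell}$. Its eigenvalue has squared modulus $b$, so $\cV(B \theta) = b \cV(\theta)$. By \eqref{linear}, the difference $\sum_{c} W_{c}(\theta) - W(B \theta)$ is a null statistic. It is orthogonal to $W(B\theta)$, so its second moment is $b \cV^{\sharp}(\theta) - b \cV(\theta) \leqslant C \Delta$. By linearity,
\begin{equation}\label{near_optimal}
\Big\|\sum_{c} W_{c}(h) - W(Bh)\Big\|_{2} \leqslant C \sqrt{\Delta}\, \|h\| \quad \text{for all } h \in \cW.
\end{equation}
Hence every null statistic $U$ satisfies
\begin{equation}\label{test}
\Big|\E \Big[U \sum_{c} W_{c}(h)\Big]\Big| \leqslant C \sqrt{\Delta}\, \|U\|_{2} \|h\| \quad \text{for all } h \in \cW.
\end{equation}

\emph{The covariances hardly depend on the type.} Let $\theta, \theta'$ be among the $e_{\ell}$ and $\bar{e}_{\ell}$, with eigenvalues $\mu, \mu'$. Put
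\[
\Gamma(s) = \E[W(\theta) W(\theta') \mid s], \qquad \Gamma^{\sharp}(t_{c}) = \E[W_{c}(\theta) W_{c}(\theta') \mid \mathbf{t}].
\]
Conditioning on whether the edge to child $c$ was rewired gives $\Gamma^{\sharp} = J \Gamma + O(\Delta)$. By \eqref{near_optimal} and \eqref{exact},
\[
\mu \mu' \Gamma = S \Gamma^{\sharp} + O(\sqrt{\Delta g}) = B \Gamma + O(\sqrt{\Delta g}).
\]
Now $|\mu \mu'| = b$, whereas $B$ has spectral radius $\sqrt{b}$ on $L$. So $\Gamma$ is within $O(\sqrt{\Delta g})$ of a constant, and so is $\Gamma^{\sharp}$. By bilinearity, for $\phi, \psi$ of bounded norm,
\begin{equation}\label{flat}
\E[\omega_{c}(\phi) \omega_{c}(\psi) \mid \mathbf{t}] = \E[\omega_{c}(\phi) \omega_{c}(\psi)] + O(\sqrt{\Delta g}).
\end{equation}

\emph{Proof of \ref{gap_seed}.} Choose $\phi$ with $\|\phi\| \leqslant 1$ and $\cE(\phi) = g$. The statistic
\[
U = \phi^{[1]} - \alpha^{-1} \mathbf{1}\{v \text{ is a seed}\} \phi(\sigma_{v})
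\]
is null, and it satisfies $\|U\|_{2}^{2} \leqslant g + 1/\alpha$ and $\E[U \sum_{c} \omega_{c}(\phi)] = g$. By \eqref{test}, $g^{2} \leqslant C \eps (1 + g)(g + 1/\alpha)$. If $g \geqslant 1$ and $\eps$ is small, this gives $g \leqslant C \eps/\alpha$.

\emph{Proof of \ref{gap_product}.} Since $d \geqslant 3$, there are at least two children. Consider the null statistic
\[
U = (\phi \psi)^{[1]} - \phi^{[1]} \psi^{[2]} = \omega_{1}(\phi \psi) - \psi(\sigma_{v}) \omega_{1}(\phi) - \phi(\sigma_{v}) \omega_{2}(\psi) - \omega_{1}(\phi) \omega_{2}(\psi).
\]
It satisfies $\|U\|_{2}^{2} \leqslant Cg (1 + \cE(\psi))$. Multiply it by $\sum_{c} \omega_{c}(\phi \psi)$ and take expectations. The first term gives $\cE(\phi \psi)$. The next two give $O(\sqrt{\Delta g})$ by \eqref{flat}, because $\phi$ and $\psi$ have mean zero. The last gives $0$ by conditional independence. The claim now follows from \eqref{test}.

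\emph{Proof of \ref{gap_gap}.} If $k \geqslant 3$, apply \ref{gap_product} with $\phi = \psi = \chi_{i}$ for each $i$, and use \eqref{square}. This gives $g \leqslant C \eps (1 + g)^{2}$. The claim follows by considering $g \leqslant 1$ and $g > 1$ separately. For $k = 2$, it is enough in the same way to prove that
\begin{equation}\label{cubic}
g \leqslant C \eps (1 + g)^{3}.
\end{equation}
Let $\phi = \phi_{1}$, which takes the values $\pm 1$, and write $\omega_{c} = \omega_{c}(\phi)$, so that $g = \E \omega_{c}^{2}$.

If $d \geqslant 4$, take $U = \phi^{[1]} \phi^{[2]} \phi^{[3]} - \phi^{[1]}$. It is null, it satisfies $\|U\|_{2}^{2} \leqslant Cg (1 + g)^{2}$, and its part that is linear in the $\omega_{c}$ is $\omega_{2} + \omega_{3}$. Hence $\E[U \sum_{c} \omega_{c}] = 2g$, and \eqref{test} gives \eqref{cubic}.

If $d = 3$, we use two generations. The statistic
\[
U_{0} = \phi^{[1]} \phi^{[2]} - 1 = \phi(\sigma_{v}) (\omega_{1} + \omega_{2}) + \omega_{1} \omega_{2}
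\]
is null, with $\|U_{0}\|_{2}^{2} \leqslant Cg (1 + g)$. Let $U_{0}'$ be $U_{0}$ computed in the branch of child $1$, and let $U = U_{0}' \phi^{[2]}$. Then $U$ is null and $\|U\|_{2}^{2} \leqslant Cg (1 + g)^{2}$. Put $h = B \phi^{\out}$. We have $\E[U_{0}' \mid \mathbf{t}, s_{1}] = 0$ and $\E[\phi(\sigma_{v}) \mid s_{1}] = (1 - \eps) \phi^{\out}(s_{1})$. Therefore
\[
\E \Big[U \sum_{c} W_{c}(h)\Big] = \frac{\E[U_{0}'\, \hat{h}_{1}\, \phi(\sigma_{v})]}{1 - \eps} = \E\left[\phi^{\out}(s)\, U_{0} W(h)\right].
\]
By \eqref{near_optimal}, replacing $W(h)$ by $\omega_{1} + \omega_{2}$ costs $O(\sqrt{\Delta}\, \|U_{0}\|_{2})$. What remains is
\[
\E\left[\phi^{\out}(s) \phi^{\inn}(s) (\omega_{1}^{2} + \omega_{2}^{2})\right] = \tfrac{2}{3} \lambda_{1} g + O(\sqrt{\Delta g}),
\]
by \eqref{flat}. The eigenvalue $\lambda_{1} = a_{1,1} - a_{1,2}$ is odd, hence non-zero. So \eqref{test} again gives \eqref{cubic}.
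\end{proof}

\begin{rem}
Some condition like \eqref{ramanujan} is necessary in Theorem~\ref{main}. Suppose that $|\lambda_{\ell}| > 2\sqrt{b}$, let $\mu$ be the root of $x^{2} - \lambda_{\ell} x + b$ with $\mu^{2} > b$, and put $\theta = \mu \phi_{\ell}^{\inn} - \phi_{\ell}^{\out}$. Then \eqref{sharp} and \eqref{linear} give $\cV(\theta) = O(\eps)$ for small $\eps$ and every $\alpha > 0$. The sum of $J \theta$ over the $d$ half-edges at the root is $(\mu^{2} - 1) \phi_{\ell}(\sigma_{o})$. So $\phi_{\ell}(\sigma_{o})$ can be estimated with mean squared error $O(\eps)$, however small $\alpha$ is.
\end{rem}

\subsection{Proof of Theorem~\ref{main}}\label{conclusion}
The first lemma locates the values of $\alpha$ for which the messages remain small.

\begin{lemma}\label{stuck}
For all sufficiently small $\eps$, depending on $A$ and on the constants $\kappa$ and $K$ below, the following hold.
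\begin{enumerate}[(i)]
\item \label{stuck_low} If $k \geqslant 3$, $0 < \kappa < \kappa_{A}$ and $\alpha = \kappa \eps^{2}$, then $q_{\infty} = O_{\kappa}(\eps)$.
\item \label{stuck_high} If $k \geqslant 3$, $\kappa > \kappa_{A}$, $K > 0$ and $\alpha = \kappa \eps^{2}$, then $q_{\infty} > K \eps$.
\item \label{stuck_two} If $k = 2$, $\kappa > 0$ is small enough in terms of $A$, and $\alpha = \kappa \eps^{3/2}$, then $q_{\infty} \leqslant 3 \kappa \sqrt{\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{stuck_low} Choose $X^{*} \in \mathcal{X}$ and $\kappa' > \kappa$ with $2X^{*} - \Phi(X^{*}) \succeq \kappa' I$. We show by induction that $\re X_{r} \preceq \eps X^{*}$ and $q_{r} \leqslant (2 \tr X^{*} + 1) \eps$. Both hold for $r = 0$. If they hold for $r$, then \eqref{X_step} and the monotonicity of $\Phi$ give
\[
\re X_{r+1} \preceq \eps X^{*} - (\kappa' - \kappa) \eps^{2} I + O_{\kappa}(\eps^{3}) I \preceq \eps X^{*}.
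\]
The first part of \eqref{q_step} gives $q_{r+1} = O_{\kappa}(\eps)$. The second part then gives $q_{r+1} \leqslant 2 \eps \tr X^{*} + O_{\kappa}(\eps^{2})$, which completes the induction.

\ref{stuck_high} Suppose that $q_{\infty} \leqslant K \eps$ along a sequence $\eps \rightarrow 0$. Let $r \rightarrow \infty$ in \eqref{X_step}, and divide by $\eps^{2}$. Any limit point $X \in \mathcal{X}$ of the bounded sequence $\re X_{\infty}/\eps$ satisfies $2X - \Phi(X) = \kappa I$. This contradicts \eqref{kappa}.

\ref{stuck_two} Here $X_{r}$ is a non-negative number and $\Phi = 0$. If $X_{r} \leqslant \kappa \sqrt{\eps}$ and $q_{r} \leqslant 3 \kappa \sqrt{\eps}$, then
\[
X_{r+1} \leqslant \kappa \sqrt{\eps} + (-\kappa + C \kappa^{3}) \eps^{3/2} + O_{\kappa}(\eps^{2}) \leqslant \kappa \sqrt{\eps}.
\]
The bound on $q_{r+1}$ follows from \eqref{q_step} as in \ref{stuck_low}.
\end{proof}

We now fix a window $[\kappa_{1} \eps \beta, \kappa_{2} \eps \beta]$ for $\alpha$. If $k \geqslant 3$, let $\kappa_{1} = \kappa_{A}/2$ and $\kappa_{2} = 2 \kappa_{A}$. If $k = 2$, let $\kappa_{1}$ be as in Lemma~\ref{stuck}\ref{stuck_two}. Let $\kappa_{2} > \kappa_{1}$ be so large that, at $\alpha = \kappa_{2} \eps \beta$, part \ref{gap_seed} of Proposition~\ref{gap} excludes the second alternative in part \ref{gap_gap}. The next lemma passes from small messages to large ones.

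\begin{lemma}\label{bridge}
There is a constant $K$, depending only on $A$, with the following property for all sufficiently small $\eps$. If $\alpha \in [\kappa_{1} \eps \beta, \kappa_{2} \eps \beta]$ and $q_{\infty} > K \beta$, then $g \leqslant C \eps$.
\end{lemma}

\begin{proof}
Let $K \geqslant 1$. The constants $C$ below do not depend on $K$, and $\eps$ is small in terms of $K$. By Proposition~\ref{gap}\ref{gap_seed}, we have $g \leqslant C/\beta$. We first find a function $\psi$ of mean zero and norm $1$ such that
\begin{equation}\label{one_direction}
\beta\, \cE(\psi) \leqslant C/K.
\end{equation}

Let $r$ be the first index with $q_{r} > K \beta$. By \eqref{q_step}, $q_{r} \leqslant 2K \beta$ and $\rho_{r} = O_{K}(\beta^{2})$. We also have $\im X_{r} = O_{K}(\beta^{2})$. This is trivial for $k = 2$. For $k \geqslant 3$ it follows from \eqref{X_step}, which gives $\im X_{j+1} = (1 - \eps)^{2} \im X_{j} + O_{K}(\eps^{3})$ for $j < r$.

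Let $x$ be the largest eigenvalue of $\re X_{r}$. By \eqref{q_step}, $x \geqslant K \beta/(2k)$. Choose a corresponding real unit eigenvector $(y_{\ell})$ supported on one diagonal block, and put
\[
\psi = \sum_{\ell} y_{\ell} \phi_{\ell}, \qquad R = \frac{2}{x} \re \sum_{\ell} y_{\ell}\, \zeta_{\ell}(\delta_{r}).
\]
Then $\E R = 0$ and $\E R^{2} \leqslant 4/x$. Given $s$, the data have density $1 + \delta_{r}(s)$, so $R$ is unbiased for $h = \E[R \delta_{r}]$. By \eqref{resonant},
\[
h = \sum_{\ell} y_{\ell} (e_{\ell} + \bar{e}_{\ell}) + O_{K}(\beta) = \psi^{\inn} + O_{K}(\beta).
\]

Choose a polynomial $P$, depending only on $A$, such that $P(B)$ equals $b B^{-1}$ on $\cW$ and vanishes on $\cW^{\perp}$. By \eqref{sharp} and \eqref{linear}, $\cV(P(B) h) \leqslant C (1 + 1/x)$. By \eqref{B_action}, $P(B) h - \psi^{\out}$ is an element of $\cW$ of norm $O_{K}(\beta)$. Its value under $\cV$ is therefore at most $O_{K}(\beta^{2}) g = O_{K}(\beta)$. Hence $\cE(\psi) \leqslant C (1 + 1/x)$, which proves \eqref{one_direction}.

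If $k = 2$, then $g = \cE(\psi)$, so $\beta g \leqslant C/K$. If $k \geqslant 3$, then $\eps g \leqslant C$, and Proposition~\ref{gap}\ref{gap_product} gives
\begin{equation}\label{spread}
\eps\, \cE(\phi \psi') \leqslant C \left(\eps + \eps\, \cE(\psi')\right)^{1/2}
\end{equation}
for all $\phi, \psi'$ of mean zero and norm at most $1$. Choose $i$ with $|\psi(i)| \geqslant 1$. Since $\chi_{i} \psi = \psi(i) \mathbf{1}_{i} - \psi/k$, the bounds \eqref{one_direction} and \eqref{spread} give $\eps\, \cE(\chi_{i}) \leqslant C K^{-1/2}$. For every $j$ we have $\chi_{j} \chi_{i} = \chi_{i}(j) \mathbf{1}_{j} - \chi_{i}/k$ and $|\chi_{i}(j)| \geqslant 1/k$. A second application of \eqref{spread} gives $\eps\, \cE(\mathbf{1}_{j}) \leqslant C K^{-1/4}$.

In both cases $\beta g \leqslant C K^{-1/4}$. For large $K$, this excludes the second alternative in Proposition~\ref{gap}\ref{gap_gap}.
\end{proof}

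We can now finish the proof of Theorem~\ref{main}. By Lemma~\ref{bridge}, \eqref{acc_upper} and \eqref{acc_lower}, every $\alpha$ in the window satisfies
\begin{equation}\label{dichotomy}
\acc(\alpha, \eps) \leqslant 1/k + C \sqrt{\beta} \qquad \text{or} \qquad \acc(\alpha, \eps) \geqslant 1 - C \eps.
\end{equation}
By Lemma~\ref{stuck} and the choice of $\kappa_{2}$, the first alternative holds at the left end of the window and the second holds at the right end. Since $\acc$ is monotone in $\alpha$, \eqref{dichotomy} holds for all $\alpha \in [0,1]$. For small $\eps$ the two alternatives are incompatible, so they are separated by a single point $\alpha_{c}(\eps)$ of the window. This proves the two bounds on the accuracy, and part (ii).

Let $k \geqslant 3$. For $0 < \kappa < \kappa_{A}$, Lemma~\ref{stuck}\ref{stuck_low} and \eqref{acc_upper} give $\alpha_{c}(\eps) \geqslant \kappa \eps^{2}$ for small $\eps$. For $\kappa_{A} < \kappa \leqslant 2 \kappa_{A}$, Lemmas~\ref{stuck}\ref{stuck_high} and~\ref{bridge} give $\alpha_{c}(\eps) \leqslant \kappa \eps^{2}$ for small $\eps$. This proves part (i). \qed

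\section{Comparing local algorithms with exhaustive search}\label{sec:global}
We now show that local algorithms fail below $\alpha_{c}$ although the graph contains enough information. We also apply Theorem~\ref{main} to the problem without seeds.

\begin{theorem}\label{global}
Assume \eqref{ramanujan}, and let $\gamma > 0$. For all sufficiently small $\eps > 0$, depending on $A$ and $\gamma$, the following hold.
\begin{enumerate}[(i)]
\item For every fixed $\alpha > 0$, an exponential-time algorithm a.a.s.\ labels all but a fraction $\gamma$ of the vertices correctly.
\item Without seeds, a randomized algorithm a.a.s.\ does the same, up to a permutation of $[k]$. Its running time is $\exp(O(\eps^{2}) n)$ if $k \geqslant 3$, and $\exp(O(\eps^{3/2}) n)$ if $k = 2$.
\end{enumerate}
\end{theorem}

We need an approximate form of uniqueness of the communities. Its proof adapts the entropy argument with which Backhausz and Szegedy \cite{backhausz_szegedy} showed that uniformly random regular graphs are far from being coverings.

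\begin{lemma}\label{unique}
Let $A$ be irreducible. For every $\gamma > 0$ there is a $\gamma' > 0$ such that a.a.s.\ the following holds. If a labelling $\tau$ of $G_{0}$ obeys $A$ at all but a fraction $\gamma'$ of the vertices, then there is a permutation $f$ of $[k]$ such that $\tau = f \circ \sigma$ at all but a fraction $\gamma$ of the vertices.
\end{lemma}

\begin{proof}
Number the half-edges at each vertex from $1$ to $d$, so that the type of each is determined by its number and the community. For a labelling $\tau$, let $\xi_{0}$ be the label of a vertex, and let $\xi_{1}, \ldots, \xi_{d}$ be the labels of its neighbours. Let $\nu_{i}$ be the empirical law of $(\xi_{0}, \ldots, \xi_{d})$ over community $i$. For $a_{i,j} > 0$, let $\nu_{i,j}$ be the law of $(\xi_{0}, \xi_{p})$ under $\nu_{i}$, averaged over the numbers $p$ of type $(i,j)$. Then $\nu_{j,i}$ is the transpose of $\nu_{i,j}$. Let $H$ denote entropy, let $H_{i}$ be the entropy of $\xi_{0}$ under $\nu_{i}$, and let $I_{i,j} = H_{i} + H_{j} - H(\nu_{i,j}) \geqslant 0$.

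There are at most $\exp(n \sum_{i} H(\nu_{i}))$ ways to assign vectors $(\xi_{0}, \ldots, \xi_{d})$ to the vertices with given laws $\nu = (\nu_{i})$. By Stirling's formula, the random matchings are consistent with such an assignment with probability at most $\exp(-\frac{n}{2} \sum_{i,j} a_{i,j} H(\nu_{i,j}) + O(\log n))$. So the expected number of labellings with laws $\nu$ is at most $\exp(n \Psi(\nu) + O(\log n))$, where
\[
\Psi(\nu) = \sum_{i} H(\nu_{i}) - \frac{1}{2} \sum_{i,j} a_{i,j} H(\nu_{i,j}).
\]

Suppose that every $\nu_{i}$ is supported on vectors that obey $A$. Then each $\xi_{p}$ with $p \geqslant 1$ is determined by the other coordinates. Omit $\xi_{p}$, apply subadditivity of entropy conditionally on $\xi_{0}$, average over $p$, and use concavity. This gives
\[
H(\nu_{i}) \leqslant H_{i} + \frac{d-1}{d} \sum_{p=1}^{d} H(\xi_{p} \mid \xi_{0}) \leqslant H_{i} + \frac{d-1}{d} \sum_{j} a_{i,j} \left(H(\nu_{i,j}) - H_{i}\right).
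\]
Summing over $i$ yields $\Psi(\nu) \leqslant -\left(\frac{1}{2} - \frac{1}{d}\right) \sum_{i,j} a_{i,j} I_{i,j} \leqslant 0$.

If $\Psi(\nu) = 0$, then equality holds throughout. As $d - 1 \geqslant 2$, the labels $\xi_{1}, \ldots, \xi_{d}$ are then pairwise independent given $\xi_{0}$. The number of them that take a given value is determined by $\xi_{0}$, so it has conditional variance zero. Hence each $\xi_{p}$ is a function of $\xi_{0}$. Equality in the second step gives $H(\nu_{i,j}) = H_{i}$, and $I_{i,j} = 0$ then gives $H_{j} = 0$. So $\xi_{0}$ takes a single value $f(j)$ under each $\nu_{j}$. Since $A$ is obeyed, the image of $f$ contains $j'$ whenever it contains some $i'$ with $a_{i',j'} > 0$. By irreducibility, $f$ is a permutation.

Consider the compact set of $\nu$ that satisfy the transposition constraints and have $k^{-1} \sum_{i} \nu_{i}(\xi_{0} \neq f(i)) \geqslant \gamma$ for every permutation $f$. We have shown that $\Psi < 0$ at those points of this set that give no mass to vectors violating $A$. By compactness, there is a $\gamma' > 0$ such that $\Psi \leqslant -\gamma'$ whenever the average mass of such vectors is at most $\gamma'$. A union bound over the polynomially many empirical laws completes the proof.
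\end{proof}

\begin{proof}[Proof of Theorem~\ref{global}]
Condition \eqref{ramanujan} implies that $A$ is irreducible. A.a.s., only an $O(\eps)$ fraction of the vertices is incident to a rewired edge. Apply Lemma~\ref{unique} with $\gamma/2$ in place of $\gamma$. For small $\eps$, it shows that any labelling that obeys $A$ in $G$ at all but an $O(\eps)$ fraction of the vertices agrees with some $f \circ \sigma$ at all but a fraction $\gamma/2$.

(i) Ignoring the seeds, find a labelling $\tau$ with the fewest violations in $G$. Comparison with $\sigma$ shows that the previous paragraph applies to $\tau$. Permute its labels so as to maximize the agreement with the seeds. The set of seeds is independent of $(\sigma, \tau)$. For each of the $k!$ permutations, the proportion of agreements among the seeds is therefore a.a.s.\ within $o(1)$ of the overall proportion.

(ii) Put each vertex in a set $F$ independently with probability $2 \alpha_{c}(\eps)$, and give up if $|F| > 3 \alpha_{c}(\eps) kn$. By Theorem~\ref{main}, there is a fixed $r$ with $\acc_{r}(2 \alpha_{c}(\eps), \eps) \geqslant 1 - O(\eps)$. For each of the $k^{|F|}$ labellings of $F$, run belief propagation with radius $r$, using that labelling as the seeds. Output a result with the fewest violations. By Lemma~\ref{coupling}, the correct labelling of $F$ a.a.s.\ leads to an $O(\eps)$ fraction of violations, so the first paragraph applies to the output. The running time is $k^{|F|}$ times a polynomial in $n$, and $|F| = O(\eps \beta) n$.
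\end{proof}

\end{document}
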